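\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pg}{\mathbb{P}}
\newcommand{\Rg}{\mathbb{R}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\var}{\mathop{\mathrm{var}}\nolimits}
\newcommand{\re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Filtering problems with non-exponential criteria for general Gaussian signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The causal filtering of a Gaussian sequence in white noise, with nonzero observation gains, is studied for an arbitrary nondecreasing loss of the cumulative squared error. It is proved that, for each single signal with dependent values and under a mild moment condition, an affine filter can be optimal only if the loss is affine or exponential. A version of this result, with exponential polynomials, is obtained for all finite-dimensional centered Gaussian filtering and linear-quadratic control problems whose risk-neutral solution is not optimal for every loss. Then, for non-white stationary signals whose covariance satisfies $\sum t|K(t)|<\infty$, the least probability of exceeding an error level proportional to the horizon is found asymptotically, constant included. Nonlinear filters improve on all affine ones by an explicit factor, which can be arbitrarily large.
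\end{abstract}

\section{Introduction}

The linear exponential Gaussian (LEG for short) problems of control and filtering owe much of their interest to the fact that their solutions are linear, although the criterion is not quadratic. For Markov models this goes back to Jacobson \cite{jac}, Whittle \cite{whi} and Speyer \textit{et al.} \cite{spe}. Kleptsyna, Le Breton and Viot \cite{klv1,klv2} proved it for general Gaussian signals, by means of a conditional Cameron-Martin formula.

Without causality the phenomenon is not special to exponentials: by Sherman's theorem \cite{she}, the conditional mean is optimal for every nondecreasing function of the squared error. Under causality, the optimal filter for a general loss can be described by dynamic programming on a space of measures (see, \textit{e.g.}, \cite{br}). To our knowledge, it has not been decided when this filter is linear, nor how much linear filters lose when it is not. Exponential losses are known to be singled out by time consistency \cite{ks}, but that is a requirement on all random costs at once, and it says nothing about a given model. Converse results on linear estimation, such as \cite{bdlp}, fix the loss and characterize the prior.

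In the present paper we address both questions. We deal with the model of \cite{klv2}: the signal $X=(X_t)$ is a Gaussian sequence with covariance $K(t,s)$, and
\begin{equation}\label{obs}
Y_t=A_tX_t+\varepsilon_t,\qquad 1\le t\le T,
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ $\mN(0,1)$ and independent of $X$. A \emph{filter} is a sequence $h$ adapted to $\YY_t=\sigma(Y_1,\dots,Y_t)$. It is \emph{affine} (\emph{linear}) if each $h_t$ is an affine (linear) function of $Y_1,\dots,Y_t$. A \emph{loss} is a nondecreasing function $\varphi:[0,\infty)\to\Rg$ which is not constant on $(0,\infty)$; no continuity is assumed. A filter is \emph{optimal} if it minimizes, among all filters,
\begin{equation}\label{crit}
\E\,\varphi(C_h),\qquad C_h=\sum_{t=1}^TQ_t(X_t-h_t)^2 .
\end{equation}
We always suppose that $A_t\neq0$ and $Q_t>0$. After centering and rescaling we may, and do, take $\E X_t=0$ and $Q_t=1$. The \emph{LEG filter} with parameter $\mu$ is the optimal filter for
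$$
\varphi_\mu(r)=(e^{\mu r/2}-1)/\mu,\qquad \varphi_0(r)=r/2 .
$$

Our first aim is a converse of the LEG theory (Theorem~\ref{th1}). Fix \emph{one} horizon and \emph{one} signal whose values are not independent. If an affine filter is optimal and satisfies a mild moment condition, then $\varphi$ is one of the $\varphi_\mu$, up to constants.

Our second aim is to treat the most natural of the remaining criteria, the probability $\Pg(C_h>TD)$. For a non-white stationary signal with $\sum t|K(t)|<\infty$ and constant gains and weights, we find its minimum over all filters up to a factor $1+o(1)$ as $T\to\infty$, for every $D$ above the mean square filtering error (Theorem~\ref{th2}). Below this level we find likewise the maximum of $\Pg(C_h\le TD)$. LEG filters give the right exponent and the right power of $T$, but never the right constant. The duality between probability and exponential criteria is known at the level of exponents in portfolio problems \cite{pham,hns}, and sharp asymptotics for a fixed Gaussian quadratic form are given in \cite{bgl}. The point here is the sharp asymptotics of the optimum over nonlinear filters.

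\medskip
The paper is organized as follows. Section~\ref{lin} contains the converse theorem. In Section~\ref{prob} the probability criterion is reduced to an auxiliary control problem, which is then solved. Section~\ref{PC} treats Gauss-Markov signals. Section~\ref{gen} is devoted to arbitrary Gaussian observations and to control problems.

\section{Criteria for which the optimal filter is linear}\label{lin}

Let us introduce the following condition on a filter $h$ and a loss $\varphi$:
\begin{enumerate}
\item[$(M)$] $\E\,\varphi((1+\epsilon)C_h)<\infty$ for some $\epsilon>0$.
\end{enumerate}

\begin{rem}
For affine $h$, condition $(M)$ holds if $\varphi$ has subexponential growth. It also holds if $\varphi=\varphi_\mu$ and the risk is finite.
\end{rem}

\begin{theorem}\label{th1}
Consider the model \eqref{obs} with a fixed horizon $T$.
\begin{enumerate}
\item[(i)] If $X_1,\dots,X_T$ are independent, then $h_t=\E(X_t|\YY_t)$ is optimal for every loss.
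\item[(ii)] Suppose that they are not independent, and that an affine filter $h$ satisfying $(M)$ is optimal for a loss $\varphi$. Then $\varphi=c_0+c_1\varphi_\mu$ on $(0,\infty)$ for some real $\mu,c_0$ and $c_1>0$, and $h$ is the LEG filter with parameter $\mu$.
\end{enumerate}
\end{theorem}

The proof is given at the end of Section~\ref{key}. We shall often use Anderson's inequality \cite{and} in the following form: if $e$ is a centered Gaussian vector and $x$ is deterministic, then
\begin{equation}\label{anderson}
\Pg(|e+x|^2>r)\ge\Pg(|e|^2>r),\qquad r>0 .
\end{equation}
The inequality is strict when $x\ne0$ and $e\not\equiv0$, as one sees coordinate by coordinate after diagonalizing the covariance.

\subsection{Roots of a linear filter}\label{roots}

Until the proof of Theorem~\ref{th1} the structure \eqref{obs} is not used. We suppose only that $(X,Y)$ is a centered Gaussian vector, that $X\in\Rg^d$ with $d\ge T$, and that $\YY_1\subset\dots\subset\YY_T$ are generated by coordinates of $Y$. Filters are completed by $h_t=0$ for $t>T$, and $C_h=|X-h|^2$.

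Write $(X,Y)$ as a linear function of a standard Gaussian vector $\xi$. Let $\mathcal H_t$ be the space of vectors $a$ such that $\la a,\xi\ra$ is $\YY_t$-measurable, and let $\one_t$ be the $t$-th basis vector of $\Rg^d$. For a linear filter $h$ put $e=X-h=G\xi$, $\Sigma=GG'$, and
$$
g_{t,a}(z)=\la\one_t,(I-z\Sigma)^{-1}Ga\ra,\qquad t\le T,\quad a\in\mathcal H_t .
$$
A complex number $z$ with $\re z<1/\|\Sigma\|$ is a \emph{root of order $j$} of $h$ if all the $g_{t,a}$ vanish at $z$ to order at least $j$. The next lemma is a form of the Cameron-Martin argument of \cite{klv2}.

\begin{lemma}\label{leg}
If $h$ has a real root $\mu$, then $h$ is the unique optimal filter for $\varphi_\mu$.
\end{lemma}

\paragraph{Proof} For $\mu=0$ this is the orthogonality principle. Otherwise let $d\Pg^0=e^{\mu|e|^2/2}d\Pg/\E e^{\mu|e|^2/2}$. Under $\Pg^0$ the vector $\xi$ is centered Gaussian with covariance $(I-\mu G'G)^{-1}$. Hence $\E^0e_t\la a,\xi\ra=g_{t,a}(\mu)=0$, so that $e_t$ is independent of $\YY_t$. The covariance $\Sigma^0$ of $e$ satisfies $I+\mu\Sigma^0=(I-\mu\Sigma)^{-1}>0$.

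Decompose $e$ into its independent martingale increments along $\YY_1,\dots,\YY_T,\sigma(\xi)$. For any filter $\delta$, the scalar product of $\delta$ with the $j$-th increment involves only the $\delta_t$ with $t<j$. Successive conditioning therefore gives
\begin{equation}\label{mart}
\E^0\exp\{\theta\la e,\delta\ra-\tfrac12\theta^2\delta'\Sigma^0\delta\}=1,\qquad\theta\in\Rg .
\end{equation}
Now
$$
\frac{\E e^{\mu C_{h+\delta}/2}}{\E e^{\mu C_h/2}}
=\E^0\Big[e^{-\mu\la e,\delta\ra-\mu^2\delta'\Sigma^0\delta/2}\;e^{\mu\delta'(I+\mu\Sigma^0)\delta/2}\Big],
$$
and \eqref{mart} with $\theta=-\mu$ ends the proof.\qed

\medskip
We also need the univalence of Stieltjes functions in a half-plane, which is due to Thale \cite{tha}.

\begin{lemma}\label{univ}
Let $m(z)=m_\infty+\sum_{j=1}^nc_j/(1-z\lambda_j)$ with $n\ge1$ and $c_j,\lambda_j>0$. In the half-plane $\re z<1/\max\lambda_j$, the function $m$ is injective, $m'\neq0$ and $m\ne m_\infty$.
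\end{lemma}

\paragraph{Proof} For fixed $z$, the arguments of the numbers $1-z\lambda_j$ lie all in $[0,\pi/2)$ or all in $(-\pi/2,0]$. This gives $m\neq m_\infty$. The divided difference of $m$ at $z_1,z_2$ is $\sum_jc_j\lambda_j/[(1-z_1\lambda_j)(1-z_2\lambda_j)]$. Its terms lie in a sector of angle less than $\pi$, so it does not vanish.\qed

\subsection{A differential equation for the loss}\label{key}

\begin{proposition}\label{ode}
Let $h$ be an affine filter with a nonzero error covariance. Suppose that $h$ satisfies $(M)$ and is optimal for a loss $\varphi$. Then $h$ is linear, and one of the following holds.
\begin{enumerate}
\item[(a)] All the $g_{t,a}$ vanish identically, $h_t=\E(X_t|\YY_t)$, and $h$ is optimal for every loss.
\item[(b)] On $(0,\infty)$ the loss is smooth and $\varphi'(r)=\sum_iP_i(r)e^{z_ir/2}$. Here the sum is finite, the $P_i$ are nonzero polynomials, the $z_i$ are distinct, and $z_i$ is a root of $h$ of order $1+\deg P_i$. At least one $z_i$ is real.
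\end{enumerate}
\end{proposition}

\paragraph{Proof} By the strict form of \eqref{anderson}, $h$ has no constant term. Put $C=|G\xi|^2$. Since $\Pg(C>r)\ge\Pg(\|\Sigma\|\xi_1^2>r)$, condition $(M)$ provides numbers $0<\sigma<\sigma'<1/\|\Sigma\|$ such that $\varphi(r)=O(e^{\sigma r/2})$. In polar coordinates one sees that the density $p$ of $C$ satisfies $p(r)=O(r^{-1/2}e^{-\sigma'r/2})$ on $(0,\infty)$. The proof is separated into four steps.

\medskip
\textbf{I.} (The degenerate case.) Suppose that all the $g_{t,a}$ vanish identically. The value $z=0$ shows that $h$ is the conditional mean. Let $V_t$ be the span of the vectors $\Sigma^jGa$, $j\ge0$, $a\in\mathcal H_t$, and put $V_0=\{0\}$, $V_{T+1}=\Rg^d$. These spaces increase, they are invariant under $\Sigma$, and $\one_t\perp V_t$ for $t\le T$.

Let $\pi_j$ be the projection on $V_{j+1}\ominus V_j$, $0\le j\le T$. For $j\geq1$, the vector $\pi_je$ is independent of $\YY_j$ and $(\pi_ie)_{i\ne j}$ taken together. For a filter $\delta$, the vector $\pi_j\delta$ is $\YY_j$-measurable, because $\pi_j\one_t=0$ for $j<t\le T$; also $\pi_0\delta=0$. In the sum
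$$
C_{h+\delta}=\sum_j|\pi_je-\pi_j\delta|^2
$$
replace $\pi_j\delta$ by $0$ successively for $j=T,T-1,\dots,1$. By \eqref{anderson}, applied conditionally, each replacement makes the sum stochastically smaller. This gives (a).

From now on we fix $t$ and $a\in\mathcal H_t$ with $g=g_{t,a}\not\equiv0$, and we put $\eta=\la a,\xi\ra$.

\medskip
\textbf{II.} (Nonlinear variations.) Write $\one_t=Gv+v^\perp$, where $v^\perp$ is orthogonal to the range of $G$. Let $\psi(\eta)$ be $\cos s\eta$ or $\sin s\eta$, and add $\epsilon\psi(\eta)$ to $h_t$. The new cumulative error is at most $|G(\xi-\epsilon\psi(\eta)v)|^2+\epsilon^2$. For small $|\epsilon|$, the map $\xi\mapsto\xi-\epsilon\psi(\eta)v$ is a diffeomorphism, and the density of the image law with respect to the standard Gaussian law is
$$
1-\epsilon\Psi+O(\epsilon^2e^{|\xi|}),\qquad \Psi=\psi(\eta)\la v,\xi\ra-\psi'(\eta)\la a,v\ra .
$$
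Moreover, by dominated convergence,
$$
\E[\varphi(C+\epsilon^2)-\varphi(C)]\le\int_{(0,\infty)}\Pg(r-\epsilon^2\le C\le r)\,d\varphi(r)=o(\epsilon).
$$
Indeed, the integrand is $O(|\epsilon|e^{-\sigma'r/2})$ uniformly in $r$, and $O(\epsilon^2)$ for each $r$. So the new risk is at most $\E\varphi(C)-\epsilon\E[\varphi(C)\Psi]+o(\epsilon)$. Since $\epsilon$ can have either sign, optimality gives
\begin{equation}\label{foc}
\E\big[\varphi(C)\,e^{is\eta}(\la v,\xi\ra-is\la a,v\ra)\big]=0,\qquad s\in\Rg .
\end{equation}

\medskip
\textbf{III.} (From \eqref{foc} to a convolution equation.) Let $\mathcal B$ be the convolution algebra $L^1(\Rg_+,e^{\sigma r/2}dr)$ with the Dirac mass adjoined. Its Gelfand transform is $\hat x(z)=\int e^{zr/2}x(dr)$, defined on $\mathbb H=\{\re z\le\sigma\}\cup\{\infty\}$, and this transform is injective. Put
$$
\Omega_z=(I-zG'G)^{-1},\qquad m(z)=\la a,\Omega_za\ra .
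$$
Since $Ga\ne0$, the function $m$ is as in Lemma~\ref{univ}, with $\lambda_j\le\|\Sigma\|$. It is the transform of an element $x_m\in\mathcal B$, because $1/(1-z\lambda)$ is the transform of $(2\lambda)^{-1}e^{-r/(2\lambda)}$. Note that $\hat p(z)=\det(I-z\Sigma)^{-1/2}$ and that
$$
\la v,(\Omega_z-I)a\ra=z\la Gv,G\Omega_za\ra=zg(z).
$$
Gaussian integration thus gives
\begin{align*}
\E\big[e^{zC/2}(\eta\la v,\xi\ra-\la a,v\ra)\big]&=zg(z)\hat p(z),\\
\E\big[e^{zC/2}e^{is\eta}(\la v,\xi\ra-is\la a,v\ra)\big]&=is\,zg(z)\hat p(z)\,e^{-s^2m(z)/2}.
\end{align*}
The first line is the transform of a function $\ell\in\mathcal B$. By the second line and \eqref{foc}, the continuous functional
$$
\mathcal L(x)=\int_0^\infty\varphi(r)(\ell*x)(r)\,dr
$$
vanishes at $\exp(-s^2x_m/2)$ for every real $s\neq0$. Expanding in $s$, we see that it vanishes on the closed unital subalgebra generated by $x_m$.

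We claim that this subalgebra is $\mathcal B$. By Lemma~\ref{univ}, $m$ is injective on $\mathbb H$ and has no critical point there; at infinity, $m-m_\infty$ has a simple zero. So $m$ is univalent in a neighbourhood of $\mathbb H$ in the Riemann sphere, and the spectrum $m(\mathbb H)$ of $x_m$ is a closed Jordan domain. By Runge's theorem, the function $1/(\sigma+1-m^{-1}(\cdot))$ is a uniform limit of polynomials in a neighbourhood of this spectrum. By the holomorphic functional calculus, the subalgebra contains the element with transform $1/(\sigma+1-z)$, namely $\frac12e^{-(\sigma+1)r/2}$. Hence it contains all the $r^je^{-(\sigma+1)r/2}$, whose span is dense in $L^1(\Rg_+,e^{\sigma r/2}dr)$. This proves the claim.

Thus $\mathcal L(p*x)=0$ for all $x\in\mathcal B$, which means that
\begin{equation}\label{conv}
\int_0^\infty\varphi(r+y)(\ell*p)(r)\,dr=0\quad\text{for almost all }y>0 .
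\end{equation}

\medskip
\textbf{IV.} (The differential equation.) The transform of $\ell*p$ is the rational function $zg(z)/\det(I-z\Sigma)$. So $\ell*p$ is a linear combination of convolution powers of the kernels $(2\lambda)^{-1}e^{-r/(2\lambda)}$, where $\lambda$ runs over the nonzero eigenvalues of $\Sigma$. With $\partial=d/dy$, we have in the sense of distributions
$$
(1-2\lambda\partial)\int_0^\infty\varphi(r+y)\frac{e^{-r/(2\lambda)}}{2\lambda}\,dr=\varphi(y).
$$
Applying $\det(I-2\partial\,\Sigma)^2$ to \eqref{conv}, we obtain on $(0,\infty)$
$$
N(2\partial)\varphi'=0,\qquad N(z)=g(z)\det(I-z\Sigma),
$$
where $N$ is a nonzero polynomial. So $\varphi$ agrees with an exponential polynomial almost everywhere, and then everywhere on $(0,\infty)$ by monotonicity. Write $\varphi'=\sum P_i(r)e^{z_ir/2}$. The growth of $\varphi$ forces $\re z_i\le\sigma$. Hence the determinant does not vanish at $z_i$, and $g$ vanishes there to order at least $1+\deg P_i$. This holds for every $g_{t,a}\not\equiv0$, so $z_i$ is a root of that order.

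Finally, divide $\varphi'$ by the largest of the functions $r^{\deg P_i}e^{r\re z_i/2}$. What remains is a nonzero trigonometric sum plus $o(1)$. Since $\varphi'\ge0$, this almost periodic sum is nonnegative, and so it has a nonzero constant term. Therefore one of the $z_i$ is real.\qed

\paragraph{Proof of Theorem~\ref{th1}} In case (i) the error of the conditional mean is independent of the whole of $Y$, and \eqref{anderson} applies conditionally.

In case (ii) the error covariance is nonzero, and in both cases of Proposition~\ref{ode} the filter $h$ has a real root $\mu$. By that proposition and Lemma~\ref{leg}, it suffices to show that $h$ has no other root, and that $\mu$ is not a root of order two.

Put $V=\E eY'$. The roots are the common zeros of the entries of $U(z)=(I-z\Sigma)^{-1}V$ on and below the diagonal. The leading $j\times j$ blocks satisfy $V_{[j]}=(I-z\Sigma_{[j]})U_{[j]}(z)$, up to terms containing an entry of $U(z)$ below the diagonal. Hence a root of $h$ is also a root, of the same order, of $(h_1,\dots,h_j)$ in the problem with horizon $j$.

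Let $s$ be the least index such that $K(s,t)\ne0$ for some $t<s$. Taking $j=s-1$, we see from Lemma~\ref{leg} and (i) that $h_t=\E(X_t|Y_t)$ for $t<s$. Thus $e_1,\dots,e_{s-1}$ are independent of each other and of $(\YY_{s-1},\varepsilon_s)$. For $t<s$ put
$$
\lambda_t=\E e_t^2\le\|\Sigma\|,\qquad b_t=\E e_tX_s=\frac{K(s,t)}{1+A_t^2K(t,t)} .
$$
The $b_t$ are not all zero, and $\lambda_t>0$ when $b_t\neq0$. If $H$ is the coefficient of $Y_s$ in $h_s$, then $V(t,s)=A_sb_t$ and $\Sigma(s,t)=(1-HA_s)b_t$. Now take $j=s$. By Schur's formula, the last diagonal entry of $(I-z\Sigma_{[s]})^{-1}V_{[s]}$ is a nonvanishing holomorphic multiple of
\begin{equation}\label{scalar}
V(s,s)+A_s(1-HA_s)\sum_{t<s}\frac{b_t^2\,z}{1-z\lambda_t}.
\end{equation}
Suppose that $HA_s=1$. Then $\Sigma(s,t)=0$ for $t<s$, and the root condition says that $e_s$ is orthogonal to $Y_1,\dots,Y_s$. But $e_s+\varepsilon_s/A_s$ is then a linear function of $Y_1,\dots,Y_{s-1}$, hence zero. This gives $\E e_sY_s=-1/A_s$, a contradiction.

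So $HA_s\ne1$. Since $z/(1-z\lambda)=\lambda^{-1}[(1-z\lambda)^{-1}-1]$, Lemma~\ref{univ} shows that \eqref{scalar} has at most one zero in $\re z<1/\|\Sigma\|$, and that this zero is simple.\qed

\section{Solution of the filtering problem with a probability criterion}\label{prob}

In this section the gains and weights are constant, and so without loss of generality $A_t=Q_t=1$. Let us introduce the following condition:
\begin{enumerate}
\item[$(S)$] $X$ is stationary, its covariance satisfies $\sum_{t\ge1}t|K(t)|<\infty$, and its spectral density $f(\omega)=\sum_tK(t)e^{it\omega}$ is not constant.
\end{enumerate}
An integral without limits denotes the mean over $\omega\in[-\pi,\pi]$. Let $\mu<\mu_*=1+1/\max f$ and $S=1-\mu$, so that $1+Sf>0$. The Wiener-Hopf equation
\begin{equation}\label{WH}
k_j+S\sum_{l\ge1}K(j-l)k_l=K(j),\qquad j\ge1,
\end{equation}
has a unique solution in $\ell^2$, and this solution is nonzero. Put $\hat k=\sum_{j\ge1}k_je^{ij\omega}$ and
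\begin{gather*}
\gamma=K(0)-S\sum_{j\ge1}K(j)k_j,\qquad c=1+S\gamma,\\
\rho=\frac f{1+Sf},\qquad q=\frac{|\hat k|^2}{1+\gamma},\qquad D(\mu)=\int(\rho+q),\\
\alpha=2\int q^2,\qquad \nu=2\int(\rho^2+2\rho q),\qquad
\beta=\frac{2\mu}c\Big[\int q^2+\Big(\int q\Big)^2\Big].
\end{gather*}
The number $D(0)$ is the stationary mean square filtering error. We denote by $R_T(\mu)$ the value of $\E e^{\mu C_h/2}$ at the LEG filter. It is the explicit product \eqref{RT} below.

\begin{theorem}\label{th2}
Suppose that $(S)$ holds. Then $D(\cdot)$ is an increasing bijection from $(-\infty,\mu_*)$ onto $(0,\infty)$, and $\beta<\alpha+\nu$. Fix $\mu\neq0$ and $D=D(\mu)$. For large $T$ the equation $2(\log R_T)'(\mu_T)=TD$ has a solution $\mu_T\to\mu$. Put
\begin{gather*}
B_T=\frac{2R_T(\mu_T)e^{-\mu_TTD/2}}{|\mu|\sqrt{2\pi(\alpha+\nu)T}},\\
\Theta=\sqrt{1+\frac\alpha\nu}\;\exp\Big\{-\frac12\int_0^1\frac{\alpha\,d\tau}{\nu+(\alpha-\beta)\tau}\Big\}.
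\end{gather*}
\begin{enumerate}
\item[(i)] If $D>D(0)$, then $\Theta<1$ and, as $T\to\infty$,
$$
\inf_{h}\Pg(C_h>TD)\sim\Theta B_T,\qquad \inf_{h\ \mathrm{affine}}\Pg(C_h>TD)\sim B_T .
$$
\item[(ii)] If $D<D(0)$, then $\Theta>1$ and, as $T\to\infty$,
$$
\sup_{h}\Pg(C_h\le TD)\sim\Theta B_T,\qquad \sup_{h\ \mathrm{affine}}\Pg(C_h\le TD)\sim B_T .
$$
\end{enumerate}
In both cases the LEG filter with parameter $\mu_T$ is asymptotically best among affine filters.
\end{theorem}

The proof is given at the end of Section~\ref{loc}.

\begin{rem}
Under the exponentially tilted law, the cumulative error of the LEG filter has variance about $(\alpha+\nu)T$. The part $\alpha T$ can be seen in the observations, and the part $\nu T$ stays hidden. The asymptotically optimal filters react to the visible part: to first order, they move the LEG parameter by random amounts of order $T^{-1/2}$. The constant $\beta$ measures the effect of such moves.
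\end{rem}

\subsection{Conditional version of a Cameron-Martin formula}\label{CM}

Let $K_t$ be the covariance matrix of $(X_1,\dots,X_t)$; it is positive definite. Let $k$ be the strictly lower triangular $T\times T$ matrix whose $t$-th row begins with $(K(t-1),\dots,K(1))(I+SK_{t-1})^{-1}$. Put
\begin{equation}\label{RT}
\begin{gathered}
\gamma_t=K(0)-S\sum_{l<t}k(t,l)K(t-l),\qquad c_t=1+S\gamma_t,\\
R_T(\mu)=\prod_{t=1}^T\Big[\frac{1+\gamma_t}{c_t}\Big]^{1/2}.
\end{gathered}
\end{equation}
Here $\gamma_t>0$, being the variance of $X_t$ under the law tilted by $\exp(-\frac S2\sum_{l<t}X_l^2)$. The $c_t$ are the Cholesky pivots of $I+SK_T$, so they are positive too. Let $\boldsymbol\gamma$ and $\mathbf c$ be the corresponding diagonal matrices, and put
\begin{gather*}
\Pi=K_T(I+SK_T)^{-1},\qquad\Gamma=k'(I+\boldsymbol\gamma)^{-1/2},\\
F=\mathbf c^{-1/2}\big[(I+\boldsymbol\gamma)^{1/2}+\mu\Gamma'\big].
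\end{gather*}
The factorization $(I+SK_T)^{-1}=(I-Sk)'\mathbf c^{-1}(I-Sk)$ gives the first of the following identities (which is obvious for $S=0$), and the second follows by expansion:
\begin{gather}
\Pi=\boldsymbol\gamma\mathbf c^{-1}+\mathbf c^{-1}k+k'\mathbf c^{-1}-Sk'\mathbf c^{-1}k,\label{Pi}\\
F'F=I+\mu\Sigma^0,\qquad\text{where }\Sigma^0=\Gamma\Gamma'+\Pi .\label{FF}
\end{gather}
With a filter $h$ we associate $Z=k(Y-\mu h)$ and
\begin{equation}\label{wu}
w_t=\frac{Y_t-Z_t}{\sqrt{1+\gamma_t}},\qquad
u_t=\sqrt{\frac{1+\gamma_t}{c_t}}\Big(h_t-\frac{Z_t+\gamma_tY_t}{1+\gamma_t}\Big).
\end{equation}
These relations can be solved recursively in either direction. So filters correspond bijectively to sequences $u_t=u_t(w_1,\dots,w_t)$, and linear filters correspond to linear $u$. The next statement is the formula of \cite{klv2}, written so as to keep track of the law of the error.

\begin{proposition}\label{pCM}
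Let $w\sim\mN(0,I)$ and $N\sim\mN(0,\Pi)$ be independent. For every filter $h$ and every measurable $\psi\ge0$,
\begin{equation}\label{rep}
\E\big[e^{\mu C_h/2}\psi(X-h)\big]=R_T(\mu)\,\E\big[e^{\mu|u|^2/2}\psi(\Gamma w+N-F'u)\big].
\end{equation}
The same holds if $\psi$ also depends on $w$.
\end{proposition}

\paragraph{Proof} Put $U=y-\mu h(y)$. Completing the square in $x$, we see that the law of $(X,Y)$ multiplied by $e^{\mu C_h/2}$ is
$$
(2\pi)^{-T/2}\prod_tc_t^{-1/2}\,\exp\{\tfrac12(U'\Pi U-|y|^2+\mu|h|^2)\}\;\mN(\Pi U,\Pi)(dx)\,dy .
$$
By \eqref{Pi}, $U'\Pi U=\sum_t(\gamma_tU_t^2+2U_tZ_t-SZ_t^2)/c_t$. Substituting \eqref{wu}, one finds
$$
U'\Pi U-|y|^2+\mu|h|^2=-|w|^2+\mu|u|^2,\qquad \Pi U-h=\Gamma w-F'u .
$$
It remains to make the triangular change of variables $y\mapsto w$.\qed

\medskip
In particular the LEG filter $\bar h$ corresponds to $u=0$. If $h=\bar h+\delta$ and $w^0$ is the sequence $w$ associated with $\bar h$, then \eqref{wu} gives
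\begin{equation}\label{udelta}
u=F\delta,\qquad w=w^0+\mu\Gamma'\delta .
\end{equation}

\subsection{Stationary asymptotics}\label{stat}

Let $\|\cdot\|_2$ be the Hilbert-Schmidt norm. For $T\times T$ matrices $M$ and a bounded function $\psi$, write $M\simeq\psi$ if $\|M\|$ stays bounded and $M$ differs from the Toeplitz matrix of $\psi$ by $o(\sqrt T)$ in $\|\cdot\|_2$. This relation is preserved by sums, products and bounded inverses, and it implies $T^{-1}\tr M\to\int\psi$ (see \cite{gray}). Lower triangular matrices correspond to nonnegative frequencies.

Along any sequence of parameters tending to $\mu<\mu_*$, we have $\Pi\simeq\rho$, $\boldsymbol\gamma\simeq\gamma$ and $k\simeq\hat k$. Indeed, the reversed rows of $k$ solve the finite sections of the positive definite system \eqref{WH}, so they converge in $\ell^2$. The norm $\|k\|$ is bounded by the Cholesky factorization when $S$ stays away from $0$. When $|S|\sum_t|K(t)|\le1/2$, it is bounded by the Neumann series, which dominates $|k(t,t-j)|$ by a fixed summable function of $j$. Consequently
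$$
\Gamma\simeq\hat\Gamma=\overline{\hat k}/\sqrt{1+\gamma},\qquad
F\simeq\hat F=c^{-1/2}\big(\sqrt{1+\gamma}+\mu\overline{\hat\Gamma}\big),\qquad\Sigma^0\simeq\rho+q .
$$
Put $\zeta_t=\E[(F\Gamma w)_t\,|\,w_1,\dots,w_t]$. Since $\Gamma$ is strictly upper triangular, $\zeta$ is obtained by applying to $w$ the lower triangular part, diagonal included, of $\mu\mathbf c^{-1/2}\Gamma'\Gamma$. As $\Gamma'\Gamma\simeq q$, we get
\begin{equation}\label{b}
T^{-1}\E|\zeta|^2\to b=\frac{\mu^2}{2c}\Big[\int q^2+\Big(\int q\Big)^2\Big]=\frac{\mu\beta}4 .
\end{equation}

\begin{lemma}\label{lD}
The assertions of Theorem~\ref{th2} on $D(\cdot)$, $\beta$ and $\mu_T$ hold. Moreover $\tr\Sigma^0=TD$ at the parameter $\mu_T$.
\end{lemma}

\paragraph{Proof} The inequality $\beta<\alpha+\nu$ is trivial for $\mu\le0$. Let $\mu>0$. By \eqref{FF}, $\|F^{-1}\|\le1$ and $|\hat F|^2=1+\mu(\rho+q)$. Since $F^{-1}$ is lower triangular, $1/\hat F$ has only nonnegative frequencies. Let $p$ be the part of $\hat F\hat\Gamma$ with nonnegative frequencies, so that $b=\int|p|^2$. The function $\chi=\hat\Gamma\,\overline{p/\hat F}$ has only negative frequencies, and
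$$
b=\int|\hat F|^2\chi=\mu\int(\rho+q)\chi,\qquad
\mu\int|\chi|^2=\int\frac{\mu q|p|^2}{1+\mu(\rho+q)}<b .
$$
A real function has at most half of its energy at positive frequencies. Hence $b^2<\frac12\mu b\int(\rho+q)^2$, that is, $\beta<2\int(\rho+q)^2=\alpha+\nu$.

Next let $\mu\neq0$ and $e=\Gamma w+N$. By \eqref{rep}, for small $\theta$ the ratio $R_T(\mu+\theta)/R_T(\mu)$ is the minimum (if $\mu>0$) or the maximum (if $\mu<0$) over $u$ of
$$
\E\exp\{\tfrac\mu2|u|^2+\tfrac\theta2|e-F'u|^2\}.
$$
The extremal $u$ is linear in $w$, analytic in $\theta$, and zero at $\theta=0$. For linear $u=\theta u^1+O(\theta^2)$, the logarithm of this expectation is
$$
\tfrac\theta2\E|e|^2+\theta^2\big[\tfrac18\var|e|^2+\tfrac\mu2\E|u^1|^2-\E\la\zeta,u^1\ra\big]+O(\theta^3).
$$
So the extremal $u$ has $u^1=\zeta/\mu$, and
$$
2(\log R_T)'=\tr\Sigma^0,\qquad 4(\log R_T)''=2\tr(\Sigma^0)^2-4\E|\zeta|^2/\mu .
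$$
These formulas extend to $\mu=0$ by continuity. After division by $T$ they converge locally uniformly to $D(\mu)$ and $\alpha+\nu-\beta$. Thus $2D'=\alpha+\nu-\beta>0$, and $\mu_T$ exists.

We have also shown that $D$ is the derivative of $\log[(1+\gamma)/c]$. For $\mu<0$ this convex increasing function is at least $-\log(1+|\mu|)$, so $D\to0$ as $\mu\to-\infty$. By Szeg\H{o}'s theorem $\log c=\int\log(1+Sf)$, and differentiation gives, for $S\ne0$,
$$
D(\mu)=\frac{\gamma-\mu\int\rho}{S(1+\gamma)} .
$$
As $\mu\uparrow\mu_*$ we have $S<0$ and $0\le\gamma<1/|S|$, while $\int\rho\to\infty$ because $f$ is Lipschitz. So $D\to\infty$.\qed

\medskip
From now on $\mu\ne0$ is fixed and $r=TD$. All finite horizon quantities are taken at the parameter $\mu_T$, which we still write $\mu$. The letter $\kappa$ denotes positive constants which do not depend on $T$.

\begin{lemma}\label{llt}
Let $N$ be a centered Gaussian vector of $\Rg^T$ whose covariance has eigenvalues $\lambda_j\le\kappa$, with $\sum\lambda_j^2\ge T/\kappa$. The density of $|x+N|^2$ is $O(T^{-1/2})$, uniformly in its argument and in $x\in\Rg^T$. Uniformly in its argument and in $|x|^2\le\kappa T$, it differs by $o(T^{-1/2})$ from the normal density with the same mean and variance.
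\end{lemma}

\paragraph{Proof} The characteristic function at $\theta/\sqrt T$ has modulus at most $\prod_j(1+4\theta^2\lambda_j^2/T)^{-1/4}$. A positive proportion of the $\lambda_j$ is bounded away from $0$, so for large $T$ this is bounded by a fixed integrable function of $\theta$. If $|x|^2\le\kappa T$, the logarithm of the characteristic function differs from its second order expansion by $O(T^{-1/2})$ for bounded $\theta$. Fourier inversion gives both claims.\qed

\subsection{Solution of the auxiliary control problem}\label{aux}

Let $n_v$ be the density of $\mN(0,v)$. We normalize the probabilities of Theorem~\ref{th2} by setting
$$
J_T(h)=\frac{|\mu|\sqrt T}{2R_T(\mu)e^{-\mu r/2}}\;\Pg\big(\mu(C_h-r)>0\big).
$$
We have to show that the optimal value of $J_T$ tends to $n_{\alpha+\nu}(0)$ over affine filters, and to $J_*=\Theta\,n_{\alpha+\nu}(0)$ over all filters. By Proposition~\ref{pCM},
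\begin{equation}\label{J}
J_T(h)=\E\big[e^{\mu|u|^2/2}\vartheta\big],\qquad
\vartheta=\sqrt T\int_0^\infty e^{-x}\,p(r+2x/\mu\,|\,w)\,dx,
\end{equation}
where $p(\cdot|w)$ is the conditional density of $|\Gamma w+N-F'u|^2$. By Lemma~\ref{llt}, $\vartheta\le\kappa$ for every filter. For $0\le\tau\le1$ put
\begin{align*}
s^T(\tau)&=T^{-1/2}\big(\E[|\Gamma w|^2\,|\,w_t,\,t\le\tau T]-\E|\Gamma w|^2\big),\\
y^T(\tau)&=-2T^{-1/2}\sum_{t\le\tau T}\zeta_tu_t .
\end{align*}

\begin{lemma}\label{limit}
Suppose that $|u|$ is bounded in probability as $T\to\infty$. Then, in probability,
\begin{equation}\label{loclim}
y^T(1)+2T^{-1/2}\la F\Gamma w,u\ra\to0,\qquad \vartheta-n_\nu\big(s^T(1)+y^T(1)\big)\to0 .
\end{equation}
The triple $(s^T,y^T,|u|^2)$ is tight. Each limit has the form $(\sqrt\alpha\,W,\int_0^\cdot a_\tau d\tau,\mathcal E)$, where $W$ is a Brownian motion in a filtration to which $a$ is adapted, and
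\begin{equation}\label{energy}
\int_0^1a_\tau^2\,d\tau\le4b\,\mathcal E .
\end{equation}
\end{lemma}

\paragraph{Proof} We have $\var(w'Mw)\le2\|M\|_2^2$ and $\E|Mw|^2=\|M\|_2^2$. By these bounds and Doob's inequality, the matrix $\Gamma'\Gamma$ and the two triangular parts of $F\Gamma$ can be replaced by banded Toeplitz matrices, with arbitrarily small errors in the following three limits.
\begin{itemize}
\item The process $s^T$ converges in law to $\sqrt\alpha\,W$. In the banded case this is Donsker's theorem for stationary, finitely dependent martingale differences.
\item We have $T^{-1}\sum_{t\le\tau T}\zeta_t^2\to b\tau$ in probability, uniformly in $\tau$. This is the law of large numbers.
\item We have $T^{-1/2}\la F\Gamma w-\zeta,u\ra\to0$ in probability. Indeed, for a banded strictly upper triangular $M$, the variable $\la Mw,u\ra=\la w,M'u\ra$ is the last value of a martingale whose quadratic characteristic $|M'u|^2$ is bounded in probability.
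\end{itemize}
The third limit is the first half of \eqref{loclim}. Put $x=\Gamma w-F'u$. Since $\tr\Sigma^0=r$, the conditional mean of $|x+N|^2$ is
$$
|x|^2+\tr\Pi=r+\sqrt T\,\big(s^T(1)+y^T(1)+o_\Pg(1)\big).
$$
Its conditional variance is $2\tr\Pi^2+4x'\Pi x=T(\nu+o_\Pg(1))$. So Lemma~\ref{llt} gives the second half of \eqref{loclim}.

By the second limit and the Cauchy-Schwarz inequality, $y^T$ is tight with continuous limits, and for every fixed partition $(\tau_i)$ of $[0,1]$,
$$
\sum_i\frac{(y^T(\tau_{i+1})-y^T(\tau_i))^2}{\tau_{i+1}-\tau_i}\le4b|u|^2+o_\Pg(1).
$$
This gives absolute continuity of the limit and \eqref{energy}. The $s^T$ are martingales bounded in $L^2$ and the $y^T$ are adapted. Hence $W$ is a martingale in the joint filtration of the two limits, and so it is a Brownian motion in that filtration by L\'evy's theorem.\qed

\medskip
Since $\mu/(8b)=1/(2\beta)$, we are led to a scalar, completely observed control problem:
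\begin{equation}\label{ctrl}
dx_\tau=a_\tau d\tau+\sqrt\alpha\,dW_\tau,\quad x_0=0,\qquad
\E\Big[\exp\Big\{\frac1{2\beta}\int_0^1a_\tau^2d\tau\Big\}n_\nu(x_1)\Big].
\end{equation}
The expectation is to be minimized if $\beta>0$ and maximized if $\beta<0$. Call a sequence of filters \emph{bounded} if $|u|$ is bounded by a deterministic constant independent of $T$.

\begin{proposition}\label{pbdd}
For every bounded sequence of filters, $\liminf J_T\ge J_*$ if $\mu>0$, and $\limsup J_T\le J_*$ if $\mu<0$. In both cases there are bounded sequences for which $\lim J_T$ is arbitrarily close to $J_*$.
\end{proposition}

\paragraph{Proof} \textbf{I.} The function $v(\tau)=\nu+(\alpha-\beta)(1-\tau)$ is positive on $[0,1]$ by Lemma~\ref{lD}. Put
$$
\mathcal V(\tau,x)=\frac1{\sqrt{2\pi\nu}}\exp\Big\{-\frac{x^2}{2v(\tau)}-\frac12\int_\tau^1\frac{\alpha\,d\tau'}{v(\tau')}\Big\}.
$$
Then $\mathcal V(1,\cdot)=n_\nu$ and $\mathcal V(0,0)=J_*$. By It\^o's formula, the process $\mathcal M_\tau=\exp\{\frac1{2\beta}\int_0^\tau a^2\}\,\mathcal V(\tau,x_\tau)$ has drift
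$$
\frac{\mathcal M_\tau}{2\beta}\Big(a_\tau-\frac{\beta x_\tau}{v(\tau)}\Big)^2 .
$$
If $\int_0^1a^2$ is bounded, then $\mathcal M$ is a bounded submartingale for $\beta>0$ and a bounded supermartingale for $\beta<0$. By Lemma~\ref{limit} and bounded convergence, each limit point of $J_T$ has the form $\E[e^{\mu\mathcal E/2}n_\nu(x_1)]$. Together with \eqref{energy}, this proves the first claim.

\medskip
\textbf{II.} In \eqref{ctrl}, let $a$ be constant on each interval $(j/n,(j+1)/n]$ and chosen at its left end. The Bellman recursion is $\mathcal V_n=n_\nu$ and
$$
\mathcal V_j(x)=\mathop{\mathrm{opt}}_{a\in\Rg}\;e^{a^2/(2\beta n)}\,\E\,\mathcal V_{j+1}\big(x+a/n+\sqrt\alpha\,W_{1/n}\big),
$$
where opt is inf or sup according to the sign of $\beta$. Gaussian integration gives
$$
\mathcal V_j(x)=\frac{e^{-x^2/(2v(j/n))}}{\sqrt{2\pi\nu}}\prod_{i=j+1}^n\Big(1+\frac\alpha{nv(i/n)}\Big)^{-1/2},
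$$
and so $\mathcal V_0(0)\to J_*$ as $n\to\infty$. Fix $n$ and impose $|a|\le L$. The value functions are then continuous and bounded by $n_\nu(0)$. By backward induction they converge monotonically to the $\mathcal V_j$ as $L\to\infty$. By continuity, almost optimal feedback rules $a_j(x)$ can be chosen as step functions. So there are bounded step functions $a_j$ whose value in \eqref{ctrl} is arbitrarily close to $J_*$.

For $jT/n<t\le(j+1)T/n$, define
\begin{equation}\label{filter}
u_t=-\frac{\zeta_t}{2b\sqrt T}\;a_j\big(s^T(j/n)+y^T(j/n)\big),
\end{equation}
and put $u_t=0$ from the first time at which $\sum_{l\le t}u_l^2$ would exceed $1+L^2/(4b)$. By the law of large numbers for $\zeta_t^2$, this truncation has vanishing probability. For the same reason, the increments of $y^T$ and of $\sum u_t^2$ on the $j$-th block are $a_j/n+o_\Pg(1)$ and $a_j^2/(4bn)+o_\Pg(1)$. The limiting states at the times $j/n>0$ have densities, since $\alpha>0$, so the jumps of the $a_j$ do not affect convergence in law. By \eqref{J} and \eqref{loclim}, $J_T$ tends to the value of the rules $a_j$ in \eqref{ctrl}.\qed

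\subsection{Unbounded deviations from the LEG filter}\label{loc}

For $\mu>0$, a large $u$ increases the first factor in \eqref{J} but can make $\vartheta$ very small. So a separate argument is needed to exclude such filters. Let $\Pg^0$ be the law tilted by $e^{\mu C_{\bar h}/2}$. Under $\Pg^0$ we have $e=X-\bar h=\Gamma w^0+N$, with $w^0$ and $N$ as in Proposition~\ref{pCM}. As $\Gamma$ is strictly upper triangular, \eqref{mart} holds. For $h=\bar h+\delta$ put
$$
\Delta=C_h-C_{\bar h}=|\delta|^2-2\la e,\delta\ra .
$$

\begin{lemma}\label{tail}
Let $\mu>0$, and let $h=\bar h+\delta$ be a sequence of filters along which $J_T(h)$ is bounded. There is $\kappa_0>0$ such that, for every $L>0$,
$$
\limsup_T\Pg^0(|\delta|>L)\le\kappa_0e^{-L^2/\kappa_0}.
$$
\end{lemma}

\paragraph{Proof} Let $\mathcal D=\{|\delta|>L,\ \la e,\delta\ra\ge|\delta|^2/4\}$. By \eqref{mart} with $\theta=1/(4\|\Sigma^0\|)$,
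$$
\Pg^0(\mathcal D)\le e^{-L^2/(32\|\Sigma^0\|)}.
$$
Let $\mathcal I=\{0<|e|^2-r+L^2/2<1\}$. On $\mathcal I\cap\{|\delta|>L\}\setminus\mathcal D$ we have $\Delta>L^2/2$, and so $C_h>r$. Hence
$$
J_T(h)\ge\tfrac\mu2e^{\mu(L^2/2-1)/2}\sqrt T\,\big[\Pg^0(\mathcal I,\,|\delta|>L)-\Pg^0(\mathcal I\cap\mathcal D)\big].
$$
Conditioning on $w^0$ and on $\la N,\delta\ra$ determines $\mathcal D$, and it lowers the covariance of $N$ by a matrix of rank at most one. So Lemma~\ref{llt} gives $\sqrt T\,\Pg^0(\mathcal I\cap\mathcal D)\le\kappa\Pg^0(\mathcal D)$. Conditioning on $w^0$ alone, it gives
$$
\sqrt T\,\Pg^0(\mathcal I,\,|\delta|>L)=\E^0[n_\nu(s^T(1));\,|\delta|>L]+o(1),
$$
where $s^T$ is built from $w^0$. The last expectation is therefore at most $\kappa e^{-L^2/\kappa}+o(1)$. Finally, for $\epsilon>0$,
$$
\Pg^0(|\delta|>L)\le\Pg^0(|s^T(1)|>\epsilon L)+\frac{\kappa e^{-L^2/\kappa}}{n_\nu(\epsilon L)}+o(1).
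$$
Since $s^T(1)$ is asymptotically $\mN(0,\alpha)$, a small fixed $\epsilon$ gives the result.\qed

\paragraph{Proof of Theorem~\ref{th2}} The inequalities for $\Theta$ follow from $\log(1+\alpha/\nu)=\int_0^1\alpha\,d\tau/(\nu+\alpha\tau)$, since $\alpha>0$ and $\beta$ has the sign of $\mu$. For an adapted sequence $x$, let $x^L_t=x_t\mathbb I(\sum_{l\le t}x_l^2\le L^2)$. This sequence is adapted, has norm at most $L$, and equals $x$ on $\{|x|\le L\}$.

\medskip
\textbf{I.} (All filters, $\mu<0$.) By \eqref{J}, the value of $J_T$ at $u$ exceeds its value at $u^L$ by at most $\kappa e^{\mu L^2/2}$. So Proposition~\ref{pbdd} gives $\sup_hJ_T\to J_*$.

\medskip
\textbf{II.} (All filters, $\mu>0$.) In view of Proposition~\ref{pbdd}, it remains to show that $J_\infty\ge J_*$ whenever $J_T(\bar h+\delta)\to J_\infty<\infty$ along a subsequence. By \eqref{FF} and \eqref{udelta}, a sequence of filters is bounded if and only if $|\delta|$ is bounded. Given $\epsilon>0$, take $\delta^*$ with $|\delta^*|\le B$ and $\lim J_T(\bar h+\delta^*)\le J_*+\epsilon$. For $0<\lambda<1$ put
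$$
\tilde\delta=(1-\lambda)\delta^*+\lambda\delta^L,\qquad|\tilde\delta|\le B+\lambda L .
$$

Under $\Pg$, the conditional law of $e$ given $Y$ is $\mN(x_0,\Pi_0)$, with $x_0=(I+\mu\Pi)^{-1}\Gamma w^0$ and $\Pi_0=\Pi(I+\mu\Pi)^{-1}$. Put $\mathcal G(x)=\Pg(|e-x|^2>r\,|\,Y)$ for $x\in\Rg^T$, and let $\Phi$ be the standard normal distribution function. Ehrhard's inequality \cite{ehr} states that $\Phi^{-1}$ of the Gaussian measure of a convex set is concave under Minkowski combinations. Applied to translates of a ball, it shows that $1-\mathcal G$ is $\Phi$ of a concave function. Since $\Phi$ is increasing and is concave on $[0,\infty)$, the function $\mathcal G$ is convex on the convex set $\{\mathcal G\le1/2\}$.

We have $|x_0|\le|\Gamma w^0|$ and $\tr\Pi_0\le\tr\Pi-2T/\kappa$. Also $|\Gamma w^0|^2+\tr\Pi-r$ is of order $\sqrt T$ under $\Pg^0$. So the event
$$
\mathcal O=\{|x_0|^2+\tr\Pi_0\le r-T/\kappa\}
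$$
satisfies $\Pg^0(\mathcal O)\to1$. On $\mathcal O$, Chebyshev's inequality gives $\mathcal G(x)\le1/2$ for $|x|\le B+L$ and large $T$. Therefore, on $\mathcal O\cap\{|\delta|\le L\}$,
$$
\mathcal G(\tilde\delta)\le(1-\lambda)\mathcal G(\delta^*)+\lambda\mathcal G(\delta).
$$
Let $\mathcal O'$ be the complement of this event, and let $\tilde\Delta$ correspond to $\tilde\delta$. Since $\vartheta\le\kappa$, the contribution of $\mathcal O'$ to $J_T(\bar h+\tilde\delta)$ is at most $\kappa\E^0[e^{\mu\tilde\Delta/2};\mathcal O']$. By the Cauchy-Schwarz inequality and \eqref{mart}, this is at most
$$
\kappa e^{\kappa(B+\lambda L)^2}\,\Pg^0(\mathcal O')^{1/2},
$$
where $\kappa$ does not depend on $B$, $L$ or $\lambda$. Now apply Proposition~\ref{pbdd} to $\tilde\delta$ and Lemma~\ref{tail} to $\delta$. We obtain
$$
J_*\le(1-\lambda)(J_*+\epsilon)+\lambda J_\infty+\kappa\sqrt{\kappa_0}\,\exp\Big\{\kappa(B+\lambda L)^2-\frac{L^2}{2\kappa_0}\Big\}.
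$$
Fix $\lambda$ with $\kappa\lambda^2<1/(2\kappa_0)$; this choice does not depend on $\epsilon$. Letting first $L\to\infty$ and then $\epsilon\to0$, we get $J_\infty\ge J_*$.

\medskip
\textbf{III.} (Affine filters.) For $u=0$, Lemma~\ref{limit} gives $J_T(\bar h)\to n_{\alpha+\nu}(0)$. By \eqref{anderson} it suffices to compare $\bar h$ with linear filters $u=Uw$. We may suppose that $\|U\|_2$ is bounded. Indeed, if $\|U\|_2\to\infty$, then $|u|\to\infty$ in probability, because $\E e^{-|Uw|^2/2}\le(1+\|U\|_2^2)^{-1/2}$. For $\mu<0$ this gives $J_T\to0$.

For $\mu>0$ it is incompatible with a bound on $J_T$. To see this, choose by Lemma~\ref{tail} a number $L$ with $\Pg^0(|\delta|\le L)\ge1/2$ for large $T$. By \eqref{udelta}, the law of $Y$ under which $w$ is standard has density $\Lambda=\exp\{-\mu\la w^0,\Gamma'\delta\ra-\mu^2|\Gamma'\delta|^2/2\}$ with respect to $\Pg^0$. Since $\E^0[\Lambda^{-1};|\delta|\le L]\le e^{\kappa L^2}$, the Cauchy-Schwarz inequality shows that under this law the event $\{|\delta|\le L\}$ has probability at least $\frac14e^{-\kappa L^2}$. So $|u|$ does not tend to infinity in probability.

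When $\|U\|_2$ is bounded, so is $\var\la F\Gamma w,Uw\ra$. Hence, along subsequences, $y^T(1)$ tends to a deterministic number $y$, and $\mathcal E\ge y^2/(4b)$ by \eqref{energy}. For $\mu>0$, Fatou's lemma and $\beta<\alpha+\nu$ give
$$
\liminf J_T\ge e^{y^2/(2\beta)}n_{\alpha+\nu}(y)\ge n_{\alpha+\nu}(0).
$$
For $\mu<0$, bounded convergence gives the two reversed inequalities for $\limsup J_T$. This completes the proof.\qed

\section{A particular case: Gauss-Markov sequences}\label{PC}

Let $K(t)=a^{|t|}$ with $0<a<1$. By Theorem~\ref{th1}, for every $T\ge2$ and $r>0$, no affine filter minimizes $\E C_h^2$, $\E\sqrt{C_h}$ or $\Pg(C_h>r)$.

Theorem~\ref{th2} is simplest at $\mu=1$, where $S=0$. Then $k_j=a^j$, $\gamma=c=1$ and $\rho=f$. With $\ell=a^2/(1-a^2)$, we have $q=\ell f/2$ and $\int f^2=1+2\ell$. Hence
$$
D=1+\frac\ell2,\qquad\alpha=\frac{\ell^2(1+2\ell)}2,\qquad\nu=2(1+\ell)(1+2\ell),\qquad\beta=\alpha+\frac{\ell^2}2 .
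$$
Since $\beta>\alpha$,
$$
\Theta\le\sqrt{1+x}\;e^{-x/2},\qquad x=\frac\alpha\nu=\frac{\ell^2}{4(1+\ell)} .
$$
So, at this level $D$, the advantage of nonlinear filters grows exponentially with the correlation length of the signal. For $a=0.99$ and large $T$, the best affine filter exceeds $TD$ more than one hundred times as often as the best filter.

\section{Complementary part: general observations and control}\label{gen}

Here we drop the structure \eqref{obs} and return to the setting of Section~\ref{roots}. It covers prediction, fixed-lag smoothing, and colored or correlated noises. Vector signals are covered by repeating $\sigma$-fields.

It also covers finite horizon linear-quadratic Gaussian control, with complete or partial observation, centered initial state and noises, and a positive definite control weight. Indeed, policies adapted to the outputs correspond bijectively to policies adapted to the outputs of the uncontrolled system. The cost is $|x+Mv|^2$, where $x$ is centered Gaussian, $v$ is the vector of all controls and $M'M>0$. Write $M=OL$ with $O'O=I$ and $L$ lower triangular and invertible. Then
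$$
|x+Mv|^2=|O'x-h|^2+|(I-OO')x|^2,\qquad h=-Lv,
$$
and $h$ is adapted (or affine) exactly when $v$ is.

\begin{theorem}\label{th3}
For every centered Gaussian problem as in Section~\ref{roots}, exactly one of the following holds.
\begin{enumerate}
\item[(a)] The risk-neutral solution $h_t=\E(X_t|\YY_t)$ is optimal for every loss.
\item[(b)] Whenever an affine $h$ satisfying $(M)$ is optimal for a loss $\varphi$, it is the LEG solution for some real $\mu$, and $\varphi$ is an exponential polynomial on $(0,\infty)$.
\end{enumerate}
In case (b), for every $r>0$, no affine $h$ minimizes $\Pg(C_h>r)$ or $\E(C_h-r)^+$.
\end{theorem}

\paragraph{Proof} If some affine $h$ has zero error covariance, then the risk-neutral solution has zero error and (a) holds. Otherwise Proposition~\ref{ode} and Lemma~\ref{leg} show that (b) holds unless (a) does. The losses $\mathbb I(\cdot>r)$ and $(\cdot-r)^+$ satisfy $(M)$ and are not exponential polynomials. This gives the last claim, and shows that (a) and (b) exclude each other.\qed

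\begin{rem}
In this generality, exponential polynomials cannot be replaced by single exponentials. Take $T=1$, $d=3$ and $h=0$. Let $\Sigma>0$ have distinct eigenvalues and no eigenvector orthogonal to $\one_1$. By the choice of one scalar observation, $g(z)\det(I-z\Sigma)$ can be made equal to $(z-\mu_1)(z-\mu_2)$, for any distinct $\mu_1,\mu_2<1/\|\Sigma\|$. By Lemma~\ref{leg}, $h$ is then optimal for $\varphi_{\mu_1}+\varphi_{\mu_2}$. Theorem~\ref{th1} says that this never happens for a dependent signal in the model \eqref{obs}.
\end{rem}

\end{document}
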